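# Stable open-loop shaping of reaction-diffusion waves with unknown kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two open-loop controls that make a front or pulse of a multicomponent reaction-diffusion system follow a moving shape in $\mathbb R^d$, and we prove that both are exponentially stable for all time. Neither formula contains the kinetics, although the thresholds for its parameters depend on it.

The first control uses one scalar actuator and needs only the wave velocity as a function of a uniform stimulus. It captures a slowly varying displacement of the wave and fixes the shape to a small fraction of the wave width, up to a normal offset. It applies to spectrally stable waves that respond to the actuator, and to sufficiently large smooth shapes moving at velocities that uniform stimuli can produce.

The second control acts additively on all species and needs the wave profile, its velocity and the diffusion coefficients. It realizes arbitrary shapes with a bounded position error, at any bounded velocity and through changes of topology, even if the wave is unstable. Its only stability hypothesis concerns the rest states, and this hypothesis is necessary.

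## I. Introduction

Fronts and excitation pulses are often much thinner than the patterns they form. A pattern is then described by a moving hypersurface, and to control the pattern is to prescribe that hypersurface. In experiments, chemical waves have been guided by feedback on the illumination [1] and dragged by a laser spot [2]. Two difficulties recur. The kinetics is seldom known accurately, and often only one quantity, such as light or temperature, can be varied.

Löber, Martens and Engel [3], extending the one-dimensional method of [4], found a way around the first difficulty. By inverting a perturbed eikonal equation they obtained an open-loop signal for a prescribed shape in which the kinetics does not appear. Their formula needs one actuator per species, the profile of every species, and the initial shape. Their version for fewer actuators uses part of the kinetics.

They left a proof of stability open, and there is a real obstacle. For the reduced one-dimensional equation of motion, Löber [5] showed that the desired position of an advancing scalar front is unstable under decelerating protocols. He also showed that symmetric standing waves have no interval of stable displacements. A numerical stability study for spots is given in [6].

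The closest rigorous work on imposing a shape concerns scalar equations with known kinetics. Fife and Greenlee [7] constructed layers pinned by a heterogeneity. Bressan, Chiri and Salehi [8] obtained prescribed motions of sets as sharp interface limits of controlled fronts. For systems, the nonlinear stability of uncontrolled plane waves was proved by Kapitula [9] and, for general diffusion matrices and bounded perturbations, by de Rijk and van Winden [10].

In this article we prove that stable shape control is possible without feedback and without a model of the kinetics. We use no comparison principle, gradient structure or equality of diffusion coefficients. There are two results.

* **One actuator (Theorem 1).** The profile, the diffusion coefficients and the coupling need not be known, and the initial position need only be known up to a bounded, slowly varying error. The wave must be spectrally stable and respond to the actuator. The shape must be smooth and large, with normal velocities that a uniform stimulus can produce, up to a small tolerance.
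* **All species actuated (Theorem 2).** Every Lipschitz level-set protocol can be realized stably, with the exact profile and a bounded position error, if and only if the rest states are stable. The wave itself may be unstable.

In both cases the unknown kinetics determines only how large or small a few design parameters must be.

The mechanisms have classical ancestors. The first control uses the drift that a traveling wave exerts on a particle [11]. This drift is quadratic in the coupling and hence independent of its sign, a principle familiar from extremum seeking [12]. Traveling-wave forcing of patterns is reviewed in [13]. The second control is related to vibrational stabilization [14,15]. The reduction to an equation of motion and the freezing of slowly varying coefficients are standard tools [16].

Sec. II gives the setting and three lemmas. We trap a plane wave in Sec. III and shape curved waves with one actuator in Sec. IV. Arbitrary patterns are treated in Sec. V, and Sec. VI contains conclusions. The lemmas are proved in the appendices.

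## II. Controlled waves and their equation of motion

We study
$$\partial_tu=D\Delta u+R(u)+G(u)f(x,t)+q(x,t),\qquad x\in\mathbb R^d,\quad u\in\mathbb R^n. \tag{1}$$
The matrix $D$ is diagonal with positive entries, $R$ and $G$ are smooth, $f$ is the control, and $q$ is a bounded measurable disturbance. Solutions are mild solutions, bounded on finite time intervals. We use the maximum norm on $\mathbb R^n$. The supremum norm is $\|\cdot\|$, and the $L^2$ norm and pairing are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$.

A *wave* is a nonconstant solution of
$$DU''+cU'+R(U)=0,\qquad U(\pm\infty)=u_\pm. \tag{2}$$
Pulses, with $u_+=u_-$, are included. A rest state $u_\pm$ is *stable* if all eigenvalues of $R'(u_\pm)-\nu D$ have negative real part for every $\nu\ge0$. The linearization about it then decays exponentially in $L^2(\mathbb R^d)$. This follows from Plancherel's theorem, using compactness for bounded $\nu$ and dissipativity for large $\nu$.

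Until Sec. V there is one actuator, so $f$ is a scalar and $G(u)$ is a vector. A uniform stimulus $f=b$ changes the kinetics to $R_b=R+bG$. Let $I$ be a compact interval, possibly a single point, and let $k>0$. We assume the following for all $b\in I$.

**(H1)** $R_b$ has a wave $(U_b,c_b)$ with stable rest states $u_\pm(b)$, depending continuously on $b$ in $L^\infty\times\mathbb R$. On $L^2(\mathbb R)$ the operator
$$\mathcal L_b=D\partial_\xi^2+c_b\partial_\xi+R_b'(U_b)$$
has $0$ as an isolated, algebraically simple eigenvalue. The rest of its spectrum lies in $\operatorname{Re}\lambda<0$.

Let $W_b$ be the response function, defined by $\mathcal L_b^*W_b=0$ and $\langle W_b,U_b'\rangle=1$. The functions $U_b'$, $W_b$ and their derivatives decay exponentially [17], uniformly on $I$.

**(H2)** For every $\nu>0$ the spectrum of $\mathcal L_b-\nu D$ lies in $\operatorname{Re}\lambda<0$, and $\alpha_b=\langle W_b,DU_b'\rangle>0$.

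These are the usual conditions for a stable plane wave [10]. If $D$ is a multiple of the identity, (H2) follows from (H1). Define the sensitivity to the actuator and two of its moments by
$$Z_b=W_b\cdot G(U_b),\qquad m_j(b)=\int\xi^jZ_b(\xi)e^{ik\xi}\,d\xi\quad(j=0,1).$$

**(H3)** $m_0(b)\ne0$.

If $I$ is a point and $Z_b\not\equiv0$, then (H3) holds for all $k$ outside a discrete set, because $m_0$ is analytic in $k$. For an interval, (H3) holds for all small $k$ if $\int Z_b\ne0$ on $I$. By Eq. (5) below, this means that a uniform stimulus changes the velocity at first order.

We often omit the index $b$. All constants are uniform in $b$.

**Lemma 1.** *Assume (H1) and (H2). Put $Q=1-U'\langle W,\cdot\rangle$ and $\bar\nu=\min(\nu,1)$. There are $C,\sigma>0$ such that for $t>0$, $\nu\ge0$ and $i=0,1$,*
$$\|e^{t\mathcal L}Q\|_{H^i\to H^i}+\frac{\|e^{t\mathcal L}Q\|_{H^{i-1}\to H^i}}{1+t^{-1/2}}\le Ce^{-\sigma t},$$
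$$\|e^{t(\mathcal L-\nu D)}\|_{L^2\to L^2}+\frac{\|e^{t(\mathcal L-\nu D)}\|_{H^{-1}\to L^2}}{1+t^{-1/2}}\le Ce^{-\sigma\bar\nu t}.$$

Let $h(\rho,\tau)$ be smooth, $2\pi$-periodic in $\tau$, and compactly supported in $\rho$. For a plane target moving with velocity $s$, put $\rho=x_1-st$. With the control $b+\delta h$, plane solutions of (1) with $q=0$ obey
$$\partial_tu=D\partial_\rho^2u+s\partial_\rho u+R_b(u)+\delta\,G(u)h(\rho,\tau),\qquad\tau=\delta t/\mu. \tag{3}$$
We write them in the form
$$u(\rho,t)=(U+w)(\rho-X(t),t),\qquad\langle W,w\rangle=0. \tag{4}$$

**Lemma 2.** *Assume (H1) and (H2). There are $C_1,C_2,t_1,\delta_1>0$, independent of $s$ and $\mu$, with the following property. Let $0<\delta\le\delta_1$, and let $u(\cdot,0)$ have the form (4) with $\|w\|_{H^1}\le C_1\delta$. Then the solution of (3) keeps this form, with $\|w\|_{H^1}\le C_2\delta$ for $t\ge0$ and $\|w\|_{H^1}\le C_1\delta$ for $t\ge t_1$. Moreover, uniformly in $t$,*
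$$\dot X=c_b-s+\delta g(X,\tau)+O(\delta^2),\qquad g(X,\tau)=-\int Z_b(\xi)h(\xi+X,\tau)\,d\xi. \tag{5}$$

Equation (5) is the equation of motion used in [3,4]. To pass from plane to curved waves we need to know that the linear system
$$\partial_tv=D\Delta v+A(x,t)v+p(x,t),\qquad|A|\le M, \tag{6}$$
feels distant data only weakly. Let $S_A(t,t')$ be its propagator for $p=0$, and put
$$[v]_{x,\eta}=\sup_ye^{-\eta|x-y|}|v(y)|.$$

**Lemma 3.** *The constants below depend on $A$ and $\tilde A$ only through the stated bounds.*

*(a) There are $C,\Lambda$ such that*
$$|v(x,t)|\le Ce^{\Lambda t}\Big([v(0)]_{x,1}+\sup_{t'\le t}[p(t')]_{x,1}\Big).$$

*(b) If $\|S_A(t,0)\|_{L^2\to L^2}\le C_0e^{-\gamma t}$ for all $t\ge 0$, with $\gamma>0$, then $\|S_A(t,0)\|_{L^\infty\to L^\infty}\le C(1+t)^{d/2}e^{-\gamma t}$.*

*(c) For each $T$ there are $r>0$ and $\eta\in(0,1]$ with the following property. Let $t\le T$, $|\tilde A|\le M$ and $\|S_{\tilde A}(t,0)\|_{L^\infty\to L^\infty}\le\frac18$. If $|A-\tilde A|\le\eta$ on $B_r(x)\times[0,t]$ and $p=0$, then*
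$$|v(x,t)|\le\tfrac12[v(0)]_{x,\eta}.$$

## III. Trapping a plane wave

Since $Z_b$ is unknown, we cannot solve (5) for the signal. Instead we look for one signal that produces a restoring force for every $Z_b$ satisfying (H3). Fix a smooth function $\chi$, supported in $[-3,3]$, with $\chi(y)=1+y$ for $|y|\le2$. For a length $\ell$, set
$$h(\rho,\tau)=\chi(\rho/\ell)\cos(k\rho+\tau)+\sqrt2\,\chi(-\rho/\ell)\cos(k\rho-2\tau). \tag{7}$$
These are two gratings that run in opposite directions. On either side of the target, the one running toward it exerts the stronger drag. The signal has period $P=2\pi\mu/\delta$ in $t$.

**Proposition 4.** *Assume (H1)–(H3). For each sufficiently large $\ell$ there are $\mu_0,\gamma_0,C>0$ and offsets $X_b$, with*
$$X_b\to-\operatorname{Re}\,(m_1/m_0)\quad\text{as }\ell\to\infty,$$
*such that the following holds. If*
$$0<\mu\le\mu_0,\qquad0<\delta\le\mu^2,\qquad b\in I,\qquad|s-c_b|\le\mu^2\delta,$$
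*then (3) has a $P$-periodic solution $\Phi_{b,s}(\rho,t)$ with these properties.*

*(i) $\|\Phi_{b,s}(\cdot,t)-U_b(\cdot-X_b)\|\le C\mu$. The map $(b,s,t)\mapsto\Phi_{b,s}(\cdot,t)$ is continuous into $L^\infty$, and $\Phi_{b,s}(\pm\infty,t)=u_\pm(b)$.*

*(ii) The solutions starting at $U_b(\cdot-X)$ with $|X|\le\ell$ converge to $\Phi_{b,s}$ in $L^\infty$, uniformly in $(b,s,X)$.*

*(iii) The linearization of (1) about $\Phi_{b,s}(x_1-st,t)$ satisfies $\|S(t,0)\|_{L^2(\mathbb R^d)\to L^2(\mathbb R^d)}\le Ce^{-\gamma_0\mu\delta t}$.*

*Proof.* **Step 1: the mean force.** The function $g$ has mean zero in $\tau$. Expanding in $\mu$, the period map of $dX/d\tau=\mu g(X,\tau)$ is therefore
$$\Pi(X)=X+2\pi\mu^2F(X)+O(\mu^3)\quad\text{in }C^1,$$
where
$$F(X)=\frac1{2\pi}\int_0^{2\pi}\partial_Xg(X,\tau)\int_0^\tau g(X,\tau')\,d\tau'\,d\tau.$$
Write $g=\operatorname{Re}\big(z_1(X)e^{i\tau}+z_2(X)e^{-2i\tau}\big)$. Products of different frequencies average to zero, so
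$$F=-\tfrac12\operatorname{Im}(\bar z_1z_1')+\tfrac14\operatorname{Im}(\bar z_2z_2').$$

For $|X|\le\ell$, the envelopes in (5) are affine in $\xi$ on $|\xi|\le\ell$. Up to errors that are exponentially small in $\ell$, together with two derivatives, we obtain
$$z_1=-e^{ikX}y_+,\qquad z_2=-\sqrt2\,e^{ikX}y_-,\qquad y_\pm=m_0\pm\frac{Xm_0+m_1}{\ell}.$$
For both signs $\operatorname{Im}(\bar y_\pm y_\pm')=\operatorname{Im}(\bar m_1m_0)/\ell^2$. These terms cancel in $F$, leaving $-\frac k2(|y_+|^2-|y_-|^2)$. Hence, for some $\kappa>0$,
$$F(X)=-\frac{2k|m_0|^2}{\ell}\Big(X+\operatorname{Re}\frac{m_1}{m_0}\Big)+O(e^{-\kappa\ell})\quad\text{in }C^1[-\ell,\ell]. \tag{8}$$
The unknown sensitivity enters the stiffness of this trap only through $|m_0|^2$.

Put $\gamma_0=k\min_I|m_0|^2/(4\ell)$. Fix $\ell$ so large that $F'\le-4\gamma_0$ on $[-\ell,\ell]$ and $F$ has a zero $X_b$ with $|X_b|\le\ell/2$. From now on constants may depend on $\ell$, but not on $\mu$ or $\delta$.

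Let $\mathcal T$ be the set of states (4) with $|X|\le\ell$ and $\|w\|_{H^1}\le C_1\delta$. For a solution starting in $\mathcal T$, Eq. (5) reads $dX/d\tau=\mu g+O(\mu^3)$. Compare it over one period with the unperturbed equation, for which $\log\Pi'=\mu\int_0^{2\pi}\partial_Xg\,d\tau$. With $X_j=X(jP)$ this gives
$$X_{j+1}=X_j+2\pi\mu^2F(X_j)+O(\mu^3), \tag{9}$$
$$\delta\int_{jP}^{(j+1)P}\partial_Xg(X(t),\tau)\,dt=2\pi\mu^2F'(X_j)+O(\mu^3). \tag{10}$$

For small $\mu$, the map $X+2\pi\mu^2F(X)$ is increasing on $[-\ell,\ell]$ and has slope at most $1-8\pi\gamma_0\mu^2$. It moves both endpoints inward by at least $4\pi\gamma_0\mu^2\ell$. Also $P\ge2\pi/\mu\ge t_1$. Thus the period map $\mathcal P$ of (3) sends $\mathcal T$ into itself. Since $X$ changes by $O(\mu)$ within a period, (9) also gives
$$\limsup_{t\to\infty}|X(t)-X_b|\le C\mu. \tag{11}$$

**Step 2: transversal perturbations.** Linearize (1) about any plane solution starting in $\mathcal T$. Use the coordinate $\xi=x_1-st-X(t)$ and take the Fourier transform in the remaining coordinates. With $\nu$ the squared wave number, we get
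$$\partial_tv=(\mathcal L-\nu D)v+\mathcal B(t)v,$$
$$\mathcal B=(\dot X+s-c_b)\partial_\xi+R_b'(U+w)-R_b'(U)+\delta hG'(U+w).$$
By Lemma 2, $\|\mathcal B\|_{L^2\to H^{-1}}\le C\delta$. We claim that, uniformly in $\nu$,
$$\|v(t)\|_2\le Ce^{-\gamma t}\|v(0)\|_2,\qquad\gamma=\gamma_0\mu\delta. \tag{12}$$
The suprema below are taken over an arbitrary finite time interval.

For $\nu>0$ put $N=\sup e^{\sigma\bar\nu t/2}\|v(t)\|_2$. Duhamel's formula and Lemma 1 give
$$N\le C\|v(0)\|_2+C(\delta/\bar\nu)N.$$
For small $\mu$ this proves (12) when $\nu\ge C_3\delta$, where $C_3$ is a large fixed constant.

Now let $\nu\le C_3\delta$. Then $\mathcal E=\mathcal B-\nu D$ is also $O(\delta)$ from $L^2$ to $H^{-1}$. Writing $v=aU'+v^\perp$ with $v^\perp=Qv$, we have
$$\dot a=\lambda(t)a+\langle W,\mathcal Ev^\perp\rangle,\qquad\partial_tv^\perp=\mathcal Lv^\perp+Q\mathcal Ev,$$
where $\lambda=\langle W,\mathcal BU'\rangle-\alpha\nu$.

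To compute $\lambda$, differentiate the nonlinear equation in $\xi$. In the sense of distributions,
$$\partial_t(U'+\partial_\xi w)=(\mathcal L+\mathcal B)(U'+\partial_\xi w)+\delta G(U+w)\partial_\rho h.$$
Pairing with $W$ and using $\|w\|_{H^1}\le C_2\delta$ gives
$$\langle W,\mathcal BU'\rangle=\delta\,\partial_Xg+\frac d{dt}\langle W,\partial_\xi w\rangle+O(\delta^2).$$
The total derivative contributes $O(\delta)$ to any time integral. By (10) and $\delta^2P=O(\mu^3)$, the other two terms contribute at most $-4\pi\gamma_0\mu^2=-2\gamma P$ per period, for small $\mu$. Incomplete periods contribute $O(\mu)$. Since $\alpha\nu\ge0$, it follows that
$$\int_{t'}^t\lambda\le C-2\gamma(t-t')\qquad(t\ge t'\ge0).$$

Put $N=\sup e^{\gamma t}\|v(t)\|_2$. Lemma 1 and variation of constants give
$$\|v^\perp(t)\|_2\le Ce^{-\sigma t}\|v(0)\|_2+C\delta Ne^{-\gamma t},$$
$$|a(t)|\le Ce^{-2\gamma t}\|v(0)\|_2+C\delta\int_0^te^{-2\gamma(t-t')}\|v^\perp(t')\|_2\,dt'.$$
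Hence $N\le C\|v(0)\|_2+C(\delta+\delta^2/\gamma)N$. Since $\delta^2/\gamma\le\mu/\gamma_0$, the last term is absorbed for small $\mu$. This proves (12). Plancherel's theorem gives the same bound in $L^2(\mathbb R^d)$.

**Step 3: the periodic state.** Join two states of $\mathcal T$ by interpolating $X$ and $w$ linearly. This path lies in $\mathcal T$, is continuous in $L^\infty$, and is Lipschitz for the $L^2$ distance with a uniform constant. The difference of the solutions starting at two nearby points of the path solves a linear equation. As the points merge, its coefficient converges uniformly on finite time intervals to that of the linearization. Therefore (12) with $\nu=0$ bounds the $L^2$ length of the image under $\mathcal P^j$ by $Ce^{-\gamma jP}$.

The derivatives of states in $\mathcal T$ are bounded in $L^2$, and $\|y\|^2\le2\|y\|_2\|y'\|_2$. So the $L^\infty$ diameters of the nested sets $\mathcal P^j\mathcal T$ tend to zero, uniformly in $(b,s)$. The set $\mathcal T$ is closed in $L^\infty$, by weak compactness in $H^1$. Thus all orbits in $\mathcal T$ converge to one fixed point $\Phi_{b,s}(\cdot,0)\in\mathcal T$.

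This proves (ii), and Step 2 gives (iii). The fixed point is continuous in $(b,s)$ because it is the uniform limit of the iterates $\mathcal P^jU_b$. The remaining assertions of (i) follow from (4), (11) and periodicity. ∎

## IV. Shaping curved waves with one actuator

Fix $\ell,\mu,\delta$ as in Proposition 4. A *protocol* is a pair of functions $(\Psi,\beta)$ on $\mathbb R^d\times[0,\infty)$. The function $\Psi$ is $C^2$ with bounded first and second derivatives, and $\beta$ is Lipschitz with values in $I$. For some $\rho_1>0$ we require
$$|\nabla\Psi|=1,\qquad|\partial_t\Psi+c_\beta|\le\mu^2\delta\qquad\text{wherever }|\Psi|\le\rho_1. \tag{13}$$
Thus $\Psi$ is the signed distance near the desired shape $\{\Psi=0\}$. The stimulus $\beta$ is read off from the measured curve $b\mapsto c_b$ so as to match the normal velocity $-\partial_t\Psi$.

Let $\varepsilon$ be the ratio of the wave width to the size of the shape, and put
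$$\psi(x,t)=\varepsilon^{-1}\Psi(\varepsilon x,\varepsilon t),\qquad b(x,t)=\beta(\varepsilon x,\varepsilon t).$$
The control is
$$f(x,t)=b(x,t)+\delta\,h\big(\psi(x,t),\,\delta t/\mu\big), \tag{14}$$
with $h$ from (7). It contains none of $R$, $G$, $D$, $U_b$ or $W_b$.

**Theorem 1.** *Assume (H1)–(H3). Fix $\ell,\mu,\delta$ as in Proposition 4, a protocol, and a number $L$. There are $\varepsilon_0,e_0,t_*,\gamma_*,C_*>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$.*

*Let $u$ solve (1) with the control (14) and $\|q\|\le e_0$. Suppose that*
$$\sup_x\big|u(x,0)-U_{b(x,0)}\big(\psi(x,0)-Y(\varepsilon x)\big)\big|\le e_0$$
*for some $Y:\mathbb R^d\to[-\ell,\ell]$ with Lipschitz constant at most $L$. Then $u$ exists for all time, and*
$$\sup_x\big|u(x,t)-U_{b(x,t)}\big(\psi(x,t)-X_{b(x,t)}\big)\big|\le C\mu\qquad(t\ge t_*), \tag{15}$$
*where $C$ depends only on the system, $I$ and $h$. Any two such solutions with the same $q$, possibly with different $Y$, satisfy*
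$$\|u_1(t)-u_2(t)\|\le C_*e^{-\gamma_*t}\|u_1(0)-u_2(0)\|. \tag{16}$$

The wave thus forgets its unknown initial displacement $Y$. If $\beta$ is constant, it settles on a hypersurface parallel to the target, with an error that is small compared with its own width.

*Proof.* Modify $R$ and $G$ outside a large ball so that they and their derivatives are bounded. The estimates below keep $u$ within distance $1$ of the plane solutions of Sec. III or their rest states, so the modification is never reached.

By Proposition 4(iii) and Lemma 3(b), there is a multiple $T$ of $P$ such that all linearizations about the waves $\Phi_{b,s}$ and the states $u_\pm(b)$ have $L^\infty$ norm at most $\frac18$ over $[0,T]$. By isotropy this holds for every direction of propagation. Let $r,\eta$ be given by Lemma 3(c).

Let $s(x,t)$ be the point of $[c_b-\mu^2\delta,\,c_b+\mu^2\delta]$ closest to $-\partial_t\psi$, with $b=b(x,t)$. We compare $u$ with
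$$\bar u(x,t)=\Phi_{b(x,t),\,s(x,t)}(\psi(x,t),t).$$
By Proposition 4(i) and compactness, $\Phi$ is uniformly continuous in all its arguments and approaches its rest states uniformly. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the base point.

**Step 1: local models.** Fix $x_0$ and $t_0=jT$, and let $b_0,s_0$ be the values of $b,s$ there. We define an exact solution $\tilde u$ of (1), with $q=0$ and a control $\tilde f$.

If $|\psi(x_0,t_0)|\le\varepsilon^{-1/2}$, let $\psi_0$ be the affine Taylor polynomial of $\psi$ at $(x_0,t_0)$. By (13) it has unit gradient and time derivative $-s_0$. Take
$$\tilde u=\Phi_{b_0,s_0}(\psi_0,t),\qquad\tilde f=b_0+\delta h(\psi_0,\delta t/\mu).$$
Otherwise take $\tilde u=u_\pm(b_0)$ and $\tilde f=b_0$, according to the sign of $\psi(x_0,t_0)$.

Consider the cylinder $|x-x_0|\le\varepsilon^{-1/4}$, $0\le t-t_0\le T$. There $b-b_0$ and $s-s_0$ are $o(1)$. In the first case $\psi-\psi_0=O(\varepsilon^{1/2})$, and in the second $|\psi|\ge\frac12\varepsilon^{-1/2}$. In both cases
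$$|f-\tilde f|+|\bar u-\tilde u|=o(1)\quad\text{on the cylinder.} \tag{17}$$
Outside the cylinder these differences are uniformly bounded.

**Step 2: contraction.** Put $E_j=\|u(jT)-\bar u(jT)\|$. The difference $v=u-\tilde u$ solves (6) with
$$A=\int_0^1(R'+\tilde fG')(\tilde u+\theta v)\,d\theta,\qquad p=G(u)(f-\tilde f)+q.$$
For $x\in B_r(x_0)$, Eq. (17) gives $[v(t_0)]_{x,\eta}\le E_j+o(1)$ and $[p]_{x,1}\le\|q\|+o(1)$. By Lemma 3(a),
$$|v|\le C_T\big(E_j+\|q\|+o(1)\big)\quad\text{on }B_r(x_0)\times[t_0,t_0+T]. \tag{18}$$

Hence there is $e_1>0$ with the following property. If $E_j,\|q\|\le e_1$ and $\varepsilon$ is small, then on this set $A$ is within $\eta$ of $\tilde A=(R'+\tilde fG')(\tilde u)$. Apply Lemma 3(c) to the part of $v$ due to its initial value, and Lemma 3(a) to the part due to $p$. Since $x_0$ is arbitrary,
$$E_{j+1}\le\tfrac12E_j+C_T\|q\|+o(1). \tag{19}$$
For small $e_0$ and $\varepsilon$, the condition $E_j\le e_1$ therefore persists once it holds. After a fixed number of further steps, (17)–(19) give $\|u(t)-\bar u(t)\|\le\mu$ at all later times.

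Suppose two solutions with the same $q$ satisfy $E_j\le e_1$. Their difference solves (6) with $p=0$. By (17) and (18), its coefficient is also within $\eta$ of $\tilde A$, provided $e_1$ was chosen small enough. By Lemma 3(c), the supremum norm of the difference is halved in each step.

**Step 3: capture.** By Proposition 4(ii), choose $j_0$ such that all plane solutions considered there are within $e_1/2$ of $\Phi_{b,s}$ at time $j_0T$. Repeat Step 1 on the fixed interval $[0,j_0T]$. In the first case, now take for $\tilde u$ the plane solution with initial value $U_{b_0}(\psi_0-Y(\varepsilon x_0))$.

The initial values of $u$ and $\tilde u$ differ by at most $e_0+o(1)$ for $|x-x_0|\le\varepsilon^{-1/4}$. Lemma 3(a) gives
$$E_{j_0}\le\tfrac12e_1+C_{j_0T}\,e_0+o(1)\le e_1$$
for small $e_0$ and $\varepsilon$. Step 2 and Proposition 4(i) now give (15). Step 2 and Gronwall's inequality on $[0,j_0T]$ give (16). ∎

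As an example, take the Schlögl model used in [3], with $D=G=1$ and $R=-u(u-a)(u-1)$. Whenever $R+b$ has three zeros $u_1<u_2<u_3$, there is a monotone front
$$U_b=u_1+\frac{u_3-u_1}{1+e^{(u_3-u_1)\xi/\sqrt2}},\qquad c_b=\frac{1+a-3u_2}{\sqrt2}.$$
These velocities fill the interval $|c|<\sqrt{(1-a+a^2)/2}$, and $b$ is a smooth function of $c$. Sturm–Liouville theory gives (H1), and hence (H2).

Here $Z_b$ is proportional to $e^{c_b\xi}U_b'$. Thus $m_0$ is a nonzero multiple of $\Gamma(1+z)\Gamma(1-z)$, where $z=\sqrt2(c_b+ik)/(u_3-u_1)$, and (H3) holds for every $k$. Consequently every smooth closed hypersurface, magnified enough, can be held stably at rest. It can also be driven through any smooth periodic motion with normal velocities in the above interval.

Theorem 1 also applies to symmetric standing pulses that satisfy (H1), (H2) and $Z\not\equiv0$, with $I=\{0\}$. This is the case in which the signal of [3,4] has no stability interval [5].

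## V. Shaping arbitrary patterns with all species actuated

Theorem 1 is limited to smooth shapes and to velocities that the medium supports. We now remove both limits. As in the examples of [3], let $G$ be the identity matrix and $f\in\mathbb R^n$. Let $(U,c)$ be any wave. Hypotheses (H1)–(H3) are no longer assumed.

The desired shape is the zero set of a function $\psi$ with
$$|\psi(x,t)-\psi(y,t')|\le|x-y|+V|t-t'|, \tag{20}$$
where $V>0$ is arbitrary. We also take $\psi$ to be $C^2$ in $x$ with bounded Laplacian. This is arranged by mollifying in $x$, which preserves (20) and changes $\psi$ by at most $1$.

For example, $\psi$ may be the mollified signed distance to the boundary of any set in space-time, measured in the metric on the right of (20). Corners, nucleation, merging and extinction are all allowed.

For an integer $K$ and a time $T$, define for $jT\le t<(j+1)T$
$$\varphi(x,t)=\psi(x,jT)-c(t-jT)-\vartheta_j,\qquad\vartheta_j=KT\Big((j\bmod K)-\frac{K-1}2\Big). \tag{21}$$
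The pattern $u_*=U(\varphi)$ is moved at the times $jT$, and it cycles through $K$ positions around the target. Eliminating $R(U)$ by (2), we see that $u_*$ solves (1) with $q=0$ and
$$f=\sum_{j\ge1}\delta_{jT}(t)\big[U(\varphi(x,jT))-U(\varphi(x,jT-))\big]-D\big[U'(\varphi)\Delta\varphi+U''(\varphi)(|\nabla\varphi|^2-1)\big]. \tag{22}$$
The Dirac mass $\delta_{jT}$ means that the bracket is added to the state at time $jT$. These kicks are computed in advance and do not depend on the actual state. The elimination of the kinetics is the observation of [3,4]. What produces stability is the staircase $\vartheta_j$.

There is also a version with a bounded signal. Spread each jump of $\varphi$ linearly over $[jT,jT+1]$, and replace the sum in (22) by $(\partial_t\varphi+c)U'(\varphi)$.

**Theorem 2.** *(a) Suppose that both rest states of $U$ are stable, and let $V>0$. There are $K_0,\gamma>0$ such that for all $K,T\ge K_0$ there are $C,e_0>0$ with the following property. For every $\psi$ as above, and for either version of the control, $|\varphi-\psi|\le K^2T$. Every solution with $\|u(t_0)-u_*(t_0)\|+\|q\|\le e_0$ at some $t_0\ge0$ satisfies*
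$$\|u(t)-u_*(t)\|\le Ce^{-\gamma(t-t_0)}\|u(t_0)-u_*(t_0)\|+C\|q\|\qquad(t\ge t_0). \tag{23}$$

*(b) Conversely, suppose that some additive open-loop control has a solution $u_*=U(\varphi)$ with $\varphi-x_1$ bounded. If (23) holds with $q=0$ and fixed $C,\gamma>0$ for all $t_0$ and all sufficiently small perturbations, then both rest states are stable.*

A perturbation can grow only while it stays near the wave. When the wave jumps, the perturbation must either remain in a stable rest state or diffuse over a long distance. The proof compares these alternatives.

*Proof.* (a) In both versions $|\varphi-\psi|\le(V+|c|)(T+1)+K^2T/2$, which is at most $K^2T$ for large $K_0$.

Let $M=1+\sup|R'(U)|$. By Lemma 3(b), there is $T_1\ge1$ such that the propagators about $u_\pm$ have $L^\infty$ norm at most $\frac18$ at all times $t\ge T_1$. Take $r,\eta$ from Lemma 3(c) for the time $2T_1$. Choose $r_0$ such that
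$$|R'(U(\xi))-R'(u_\pm)|\le\eta/2\qquad\text{for }\pm\xi\ge r_0.$$
We first estimate (6) with $p=0$, for any $A$ satisfying $|A-R'(u_*)|\le\eta/2$.

Call $[jT,(j+1)T]$ *stage* $j$. Divide it into $m=\lfloor T/T_1\rfloor$ equal blocks, whose length lies in $[T_1,2T_1]$. Call $x$ *exposed* in stage $j$ if
$$|\psi(x,jT)-\vartheta_j|\le r_0+r+|c|T.$$
If $x$ is not exposed, then on $B_r(x)$, in every block except possibly the first, $\varphi$ has one sign and $|\varphi|\ge r_0$. There $A$ is within $\eta$ of one of the matrices $R'(u_\pm)$. For each block $[t_{i-1},t_i]$, Lemma 3 therefore gives
$$|v(x,t_i)|\le\theta_i(x)\sup_ye^{-\eta|x-y|}|v(y,t_{i-1})|. \tag{24}$$
Here $\theta_i(x)=B$ if $x$ is exposed or the block is the first of its stage, and $\theta_i(x)=\frac12$ otherwise. The constant $B\ge1$ comes from Lemma 3(a) and is independent of $K$, $T$ and $\psi$.

Iterate (24) over a cycle of $K$ stages that starts at a multiple of $KT$. The norm of the propagator over the cycle is at most
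$$\sup_{x_0,\dots,x_{Km}}\ \prod_{i=1}^{Km}\theta_i(x_i)\,e^{-\eta|x_i-x_{i-1}|}. \tag{25}$$
Fix a chain of points $x_i$. Let $J$ be the number of stages containing a block $i$ for which $x_i$ is exposed. At most $K+Jm$ of the factors $\theta_i$ equal $B$.

If $y$ and $y'$ are exposed in stages $j<j'$ of the cycle, then (20) and (21) give
$$|y-y'|\ge(j'-j)(K-V)T-2(r_0+r+|c|T)\ge KT/2$$
for large $K_0$. So the chain has length at least $(J-1)_+KT/2$, and its product in (25) is at most
$$2^{-Km}(2B)^{K+Jm}e^{-\eta(J-1)_+KT/2}.$$
Increase $K_0$ so that $e^{\eta K/2}\ge2B$ and $K,m\ge4\log_2(2B)$. Since $m\le T$, the product is then at most
$$2^{-Km}(2B)^{K+m}\le2^{-Km/2}.$$

We have $m\ge T/(2T_1)$, and incomplete cycles contribute a constant factor. Hence
$$\|S_A(t,t')\|_{L^\infty\to L^\infty}\le Ce^{-\gamma(t-t')},\qquad\gamma=\frac{\log2}{4T_1}, \tag{26}$$
where $C$ may depend on $K$ and $T$, but not on $A$ or $\psi$.

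Now let $v=u-u_*$. Both solutions receive the same kicks, so $v$ has no jumps. It solves (6) with $p=q$ and $A=\int_0^1R'(u_*+\theta v)\,d\theta$. As long as $\|v\|$ stays below a fixed small number, $|A-R'(u_*)|\le\eta/2$. Extend $A$ by $R'(u_*)$ outside this time interval. Then (26) and Duhamel's formula give (23) on the interval. For small $e_0$, (23) prevents $\|v\|$ from reaching that number, so it holds for all $t\ge t_0$.

(b) Divide (23) by the size of the initial perturbation and let that size tend to zero. This gives (26) for $A=R'(u_*)$, with the assumed constants $C,\gamma$.

Suppose that $R'(u_+)-\nu D$ has an eigenvector $v_0$ with $|v_0|=1$ and eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Then $\tilde v=e^{\lambda t+i\sqrt\nu x_1}v_0$ solves the linearization about $u_+$. Since $A\to R'(u_+)$ uniformly as $x_1\to+\infty$, Lemma 3(a) shows that, for each fixed $t$,
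$$S_A(t,0)\tilde v(0)-\tilde v(t)\to0\qquad\text{as }x_1\to+\infty.$$
Applying (26) to real and imaginary parts gives $1\le2Ce^{-\gamma t}$ for every $t$, which is impossible. The same argument applies to $u_-$. ∎

The kicked control can be weak on average even when the wave is stopped or reversed. Let $\psi=\varepsilon^{-1}\Psi(\varepsilon x,\varepsilon t)$ satisfy (20), where $\Psi$ has bounded second derivatives and $|\nabla\Psi|=1$ for $|\Psi|\le\rho_1$. Fix $K$ and $T$. Then $\Delta\varphi=O(\varepsilon)$, and $U''(\varphi)$ is exponentially small wherever $|\nabla\varphi|\ne1$. Counting each kick by its size, we obtain
$$\limsup_{t\to\infty}\frac1t\int_0^t\|f(t')\|\,dt'\le\frac{2\|U\|}T+O(\varepsilon).$$
The error relative to the size of the shape is at most $\varepsilon K^2T$. Both quantities become arbitrarily small if first $T$ is taken large and then $\varepsilon$ small.

As an example, consider the FitzHugh–Nagumo model with the parameters of [3]. At its rest state,
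$$R'(u_\pm)-\nu D=\begin{pmatrix}-2.07-\nu&-1\\0.33&-0.3\nu\end{pmatrix}.$$
This matrix has negative trace and positive determinant for all $\nu\ge0$. Theorem 2 therefore applies to every pulse of that model, with no information about the spectrum of the pulse.

## VI. Conclusions

Waves can be shaped stably by open-loop signals that contain no model of the kinetics, as proposed in [3], if the signals are suitably modulated in time. For a spectrally stable wave satisfying (H3) and a large smooth shape, one actuator and one calibration curve suffice within the calibrated range of velocities. With all species actuated and the profile measured, arbitrary shapes can be imposed with bounded error exactly when the rest states are stable. Both controls tolerate small persistent disturbances, such as weak heterogeneities of the medium.

The results have definite limits. In Theorem 1 we have not estimated $\varepsilon_0$, and the velocity must be calibrated to within $\mu^2\delta$. The capture range $\ell$ is arbitrary but is fixed before $\varepsilon$, so it is small compared with the shape. In Theorem 2 the position error spans many wave widths, the peak signal is large, and the tolerance $e_0$ may be very small for large $K$ and $T$. Both theorems concern the whole space and strictly positive diffusion coefficients. Interaction with boundaries is not treated.

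## Appendix A: Derivation of the equation of motion

*Proof of Lemma 1.* The semigroup of $D\partial_\xi^2+c_b\partial_\xi-\nu D$ is a contraction on each $H^i$. It gains one derivative at the cost $C(1+t^{-1/2})$, uniformly in $\nu\ge0$. Since $R_b'(U_b)$ is bounded, Duhamel's formula gives the stated estimates for $t\le1$. The projection $Q$ is bounded on these spaces and commutes with $e^{t\mathcal L}$. By the semigroup property it remains to prove decay in $L^2$.

The operators $\mathcal L_b-\nu D$ are sectorial and depend continuously on $(b,\nu)$ as maps $H^2\to L^2$. Spectral bounds therefore give semigroup bounds, uniformly on compact parameter sets [16]. With (H1) this proves the estimate for $e^{t\mathcal L}Q$.

For small $\nu$, perturbation theory [18] gives a simple eigenvalue $-\alpha_b\nu+O(\nu^2)$ with a uniformly bounded projection. The remaining spectrum stays a fixed distance to the left of the imaginary axis. For $\nu$ in a compact subset of $(0,\infty)$, (H2) gives uniform exponential decay. For large $\nu$, use
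$$\tfrac12\tfrac d{dt}\|v\|_2^2\le(C-\nu D_{\min})\|v\|_2^2.$$
These three ranges give the second estimate. ∎

*Proof of Lemma 2.* Put $\omega=\dot X+s-c_b$ and
$$\mathcal N=R_b(U+w)-R_b(U)-R_b'(U)w+\delta G(U+w)h(\xi+X,\tau).$$
A function of the form (4) solves (3) if
$$\partial_tw=\mathcal Lw+Q(\omega\,\partial_\xi w+\mathcal N),\qquad\omega=-\frac{\langle W,\mathcal N\rangle}{1+\langle W,\partial_\xi w\rangle}. \tag{A1}$$
For small $\|w\|_{H^1}$ this is a semilinear parabolic system for $(w,X)$, whose nonlinearity is locally Lipschitz from $H^1\times\mathbb R$ to $L^2\times\mathbb R$. It has a local solution [16], and by uniqueness this gives the solution of (3).

Uniformly in $X$ and $\tau$, we have $\|\mathcal N\|_2+|\omega|\le C(\delta+\|w\|_{H^1}^2)$. By Lemma 1 there is $C_0\ge1$ such that
$$\|w(t)\|_{H^1}\le C_0e^{-\sigma t}\|w(0)\|_{H^1}+C_0\Big(\delta+\sup_{t'\le t}\|w(t')\|_{H^1}^2\Big).$$
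Take $C_1=3C_0$, $C_2=C_0(C_1+3)$, and $\delta_1$ small, with $C_2^2\delta_1\le1$. As long as $\|w\|_{H^1}\le C_2\delta$, the right side is at most
$$C_0(C_1e^{-\sigma t}+2)\delta<C_2\delta.$$
So the bound persists and the solution is global. The same expression is at most $C_1\delta$ once $C_1e^{-\sigma t}\le1$. Finally, the formula for $\omega$ in (A1) gives (5). ∎

## Appendix B: Locality estimates

*Proof of Lemma 3.* (a) Let $\Theta_t$ be the heat kernel with diffusivity $D_{\max}$. The heat kernel of each species is at most $\kappa\Theta_t$, where $\kappa=(D_{\max}/D_{\min})^{d/2}$. Iterating Duhamel's formula gives
$$|v(t)|\le\kappa e^{\kappa Mt}\Big(\Theta_t*|v(0)|+\int_0^t\Theta_{t-t'}*|p(t')|\,dt'\Big). \tag{B1}$$
The claim follows from $\int\Theta_t(y)e^{|y|}dy\le2^de^{dD_{\max}t}$.

(b) For $t\le1$ use (a). Let $t\ge1$ and $\|v(0)\|\le1$, and fix $x$. Split $v(0)$ at distance $(\Lambda+\gamma)t$ from $x$. By (a), the outer part contributes at most $Ce^{-\gamma t}$ at $(x,t)$. The inner part has $L^2$ norm at most $Ct^{d/2}$. At time $t-1$ its $L^2$ norm is at most $Ct^{d/2}e^{-\gamma t}$. Over the last unit of time, (B1) converts this into a bound in $L^\infty$.

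(c) Normalize $[v(0)]_{x,\eta}=1$, and suppose that $e^{\eta r}\le2$. Let $\tilde v$ solve the equation with coefficient $\tilde A$ and initial value $v(0)\mathbf 1_{B_r(x)}$. This initial value has norm at most $2$. So $|\tilde v(x,t)|\le\frac14$, and $|\tilde v|\le C_T$ up to time $t$.

The difference $v-\tilde v$ solves (6) with source $(A-\tilde A)\tilde v$, and
$$[(v-\tilde v)(0)]_{x,1}\le2e^{-r},\qquad[(A-\tilde A)\tilde v]_{x,1}\le C_T(\eta+2Me^{-r}).$$
By (a), $|(v-\tilde v)(x,t)|\le C_T'(\eta+e^{-r})$. Choose first $r$ large and then $\eta$ small, so that this is at most $\frac14$ and $e^{\eta r}\le2$. ∎
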